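\documentclass[10pt,amsmath,amssymb,aps,prl]{revtex4-2}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}{\smallskip\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Random Networks of Spiking Neurons without Axonal Delay:\\
A Sixth-Power Law for the Macroscopic Effect of a Single Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A noise-free network of $N$ integrate-and-fire neurons is studied rigorously. The weights are independent Gaussians with mean $\mu/N$ and variance $\sigma^2/N>0$, the synaptic currents are $\alpha$-functions, there is no axonal delay, and the activity starts with a synchronous volley. It is proved that, with high probability, one afferent spike creates or deletes a spike in at least $cNd^6$ neurons within any fixed short time $d$, with $c>0$ independent of $N$. In the thermodynamic limit two replicas therefore separate macroscopically at once. If the neurons have a positive refractory period and the stimulus is continuously differentiable, every subsequential limit obeys the equivalent-neuron equations of Fulvi Mari, and the law is sharp. The affected fraction is then asymptotic, as $d\to0$, to $\sigma^2\alpha^4G^2d^6/(15120\pi)$, where $G$ is the rate at which the equivalent neuron grazes its threshold.
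\\ \\
\noindent PACS numbers: 87.19.lj, 05.45.-a, 02.50.Ey
\end{abstract}

\maketitle

How reliably the wiring and the stimulus of a recurrent network fix its spikes is a basic question for neural coding, and a hard one for nonlinear dynamics. In the cortex one additional spike causes many others \cite{London}. For a much simpler system, an excitatory pool in the spinal cord of the {\it Xenopus} tadpole, Fulvi Mari \cite{FM} proposed a noise-free network of integrate-and-fire (IF) neurons with Gaussian synapses. He reduced it by the replica method to one equivalent neuron driven by a self-consistent Gaussian noise. The reduction uses the fact that noise-free replicas fire identically, so that their cross-correlation needs no order parameter of its own. The presence of chaos was left open. This letter shows that, at zero delay, the identity of the replicas is destroyed by a single spike in a time that vanishes as $N\to\infty$, whatever the mean and the nonzero variance of the weights. Ordinary exponential instability would need a time of order $\ln N$. In turbulence such a loss of predictability is known as spontaneous stochasticity \cite{Lorenz}.

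Random networks of smooth rate units become chaotic only above a critical variance, with a finite Lyapunov exponent \cite{SCS}. For randomly updated binary units, two-replica mean-field calculations give a distance that grows at a rate proportional to its square root, and hence an infinite exponent \cite{VS,Keup,Bauer}. That square-root mechanism is also at work here. For sparse pulse-coupled IF networks, simulations show a separation rate that diverges with the connectivity \cite{MW}. Slow threshold crossings are also known to control the numerical error of noisy IF networks, under assumed density bounds \cite{Dou}. The classical proofs of mean-field limits with Gaussian couplings rely on dynamic noise \cite{BG}, which is absent here. To my knowledge, an immediate macroscopic response has not been proved for deterministic IF networks, and its law has not been derived.

The units are those of \cite{FM}. Between spikes,
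\be
V_i'=-V_i+\xi_i,\qquad \xi_i(t)=I(t)+\sum_{j\ne i}w_{ij}x_j(t),\qquad x_j(t)=\sum_mJ(t-T_j^m),\qquad J(t)=\alpha^2t_+e^{-\alpha t},
\ee
with $\alpha>0$. On reaching $1$ the neuron fires, and $V_i$ is held at $0$ for a refractory period $r\ge0$. The case $r=0$ is the model of \cite{FM} with zero delay. Neurons that start at rest under a common stimulus fire their first spike together, and time is measured from this volley: $T_j^0=0$ for $1\le j\le N$. The index $j=0$ denotes an afferent neuron. All weights, including $w_{i0}$, are independent Gaussians with mean $\mu/N$ and variance $\sigma^2/N$, where $\sigma>0$.

Fix $t_1>t_0>r$, and run the same network twice on $[0,t_1]$. In run $A$ the afferent neuron never fires. In run $B$ it fires once, at time $t_0$. The gap between the auto-correlation and the cross-correlation of the replicas is measured by
\be
\Delta_N(t)=\frac1N\sum_{j=1}^N\big(x_j^A(t)-x_j^B(t)\big)^2 .
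\ee
A neuron is called {\it silent} up to $s$ if it does not fire in $(0,s]$, and $\tau_j$ denotes the first spike of neuron $j$ after the volley. The positive constants $c,C$ may change from line to line. They depend on the parameters, on $I,t_0,t_1$ and on the fixed time windows involved, but not on $N$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$.

\stm{Theorem 1} {\it Let $r\ge0$, and let $I$ be bounded, and Lipschitz near $t_0$. There are $c,d_*>0$ such that the following holds with high probability. For every $d\in[N^{-1/6}(\ln N)^2,d_*]$, at least $cNd^6$ neurons fire during $(t_0,t_0+d]$ in one run and are silent up to $t_1$ in the other. In particular, for each fixed $t\in(t_0,t_1]$, with high probability $\Delta_N(t)\ge c(t)>0$.}
\medskip

For $r>0$ the exponent is sharp and the constant can be found. The spike trains on $[0,t_1]$ then form a compact space, a disjoint union of finitely many simplices. Let $\rho_N$ be the empirical distribution of the pairs of trains $(T_j^A,T_j^B)$. A {\it limit state} is any point $\rho$ in the support of a subsequential limit in law of $\rho_N$. By compactness, the distance from $\rho_N$ to the set of limit states tends to zero in probability. For either run, the order parameters are $\nu(t)=\int x(t)\,d\rho$ and $q(t,t')=\int x(t)x(t')\,d\rho$. The equivalent neuron is an IF neuron that fires at time $0$ and receives $I+\mu\nu$ plus a centered Gaussian noise of covariance $\sigma^2q$.

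Put $\Delta(t)=\int(x^A(t)-x^B(t))^2d\rho$. Let ${\cal M}(d)$ be the $\rho$-fraction of neurons that fire during $(t_0,t_0+d]$ in one run and do not fire during $(t_0,t_0+2d]$ in the other.

\stm{Theorem 2} {\it Let $r>0$, let $I$ be continuously differentiable, and let $\rho$ be a limit state. In each run, the distribution of the spike trains is that of the equivalent neuron. The grazing rate of this neuron,
\be
G=\lim_{\varepsilon\to0}\varepsilon^{-2}\,\E\big[(-V''(t_0))_+\,;\ 1-\varepsilon<V(t_0)<1,\ 0<V'(t_0)<\varepsilon\big],
\label{G}
\ee
exists and is positive. As $d\to0$,
\be
{\cal M}(d)\sim\frac{\sigma^2\alpha^4G^2}{15120\,\pi}\,d^6,\qquad \Delta(t_0+d)\sim\frac{\alpha^4d^2}{28}\,{\cal M}(d).
\label{law}
\ee
Moreover ${\cal M}(d)\le Cd^6$ and $\Delta(t_0+d)\le Cd^8$ for $d\le c$, with constants independent of $\rho$.}
\medskip

The exponent has a simple origin. If a fraction $p$ of the neurons has a mismatched spike, then a time $d$ later the other potentials differ by about $d^2\sqrt p$. During that time a fraction of about $d^3\sqrt p$ of the neurons has a local maximum this close to threshold, and these become mismatched in turn. The map $p\mapsto d^3\sqrt p$ drives every positive $p$ to $d^6$. The difficulty is that the same instability defeats the usual cavity argument, since a neuron cannot be removed without changing the network macroscopically. The proof replaces that argument with exact identities at finite $N$.

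Two a priori bounds are needed. Let $n_j(t)$ count the spikes of neuron $j$ in $(0,t]$. Then $n_i(t)\le\int_0^t|\xi_i|$ and $x_j\le C(1+n_j)$. With high probability the weight matrix has operator norm at most $C$, and Gronwall's inequality then gives, in both runs,
\be
\frac1N\sum_jn_j(t_1)^2\le C .
\label{count}
\ee
The same argument excludes accumulation of spikes for any weights. It also applies when some neurons are forbidden to fire.

\stm{Lemma 1} {\it Let $g_j$ be independent standard Gaussians. If the supremum of $|F_j|$ and the total variation of $F_j$ are at most $\beta_j$, then $\E\sup_t|\sum_jg_jF_j(t)|\le C(\sum_j\beta_j^2)^{1/2}$.}

\prf One may assume that each $F_j$ is nonnegative and nondecreasing. Then $|F(t)-F(s)|^2\le|F(t)|^2-|F(s)|^2$ for $s<t$. The Sudakov--Fernique inequality \cite{AW} compares the process with a Brownian motion at time $|F(t)|^2$.\done

Gaussian concentration extends the bound to all moments. Jensen's inequality extends it to orthogonal projections of $g$. The proof also applies to a standard Gaussian process indexed by an $L^2$ space.

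The potential of a silent neuron is conveniently normalized by the response to the volley. For $t>r$ and $u\ge r$, put
\[
k(t)=\int_r^te^{v-t}J(v)\,dv,\qquad \kappa(t,u)=\frac1{k(t)}\int_r^te^{v-t}J(v-u)\,dv .
\]
As long as neuron $i$ is silent,
\be
Y(t):=\frac{V_i(t)-1}{k(t)}=b(t)+\sum_{j\ne i}w_{ij}Z_j(t),\qquad Z_j(t)=1+\sum_{m\ge1}\kappa(t,T_j^m)\quad(j\ge1),
\ee
with $Z_0=0$ in run $A$ and $Z_0=\kappa(t,t_0)$ in run $B$. The neuron fires when $Y$ reaches $0$. The deterministic function $b$ is continuous, tends to $-\infty$ as $t\downarrow r$, and has a bounded second derivative near $t_0$.

The function $\kappa(t,u)$ is a weighted average over $v\in(r,t)$ of $J(v-u)/J(v)=e^{\alpha u}(1-u/v)_+$, which increases with $v$. Hence $\kappa$ is bounded and nondecreasing in $t$, and $\partial_t\kappa>0$ for $t>u>0$. At $t=u+$ one has $\kappa=\partial_t\kappa=0$ and $\partial_t^2\kappa=\alpha^2/k$. One can therefore fix $\kappa_0>0$ and an interval $U=[t_0-\delta_0,t_0+\delta_0]\subset(r,t_1)$, on which $I$ is Lipschitz, such that
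\be
\kappa_0\le\partial_t^2\kappa(t,u)\le2\kappa_0\qquad(u<t\text{ in }U).
\label{curv}
\ee
Write $\|F\|=\sup_{(r,t_1]}|F|+\sup_U(|F'|+|F''|)$. The suprema and variations of $Z_j$, and of $Z_j',Z_j''$ on $U$, are at most $C(1+n_j(t_1))$.

A {\it test neuron} is obtained by freezing the spike trains of both runs, choosing a silent neuron, and redrawing its weights as $\mu/N+\sigma g_j/\sqrt N$. Probability over $g$ is written $\Pp_g$. Silent neurons have identical outputs, so the choice among them does not affect the law of $Y$. Under (\ref{count}), Lemma 1 gives
\be
\E_g\|Y-b\|\le C,
\label{rest}
\ee
and this remains true if some orthogonal components of $g$ are removed. For a set $P$ of at least $cN$ other neurons, let $Z_P$ be the average of $Z_j$ over $P$, so that $\|Z_P\|\le C$. The component of $g$ along the indicator of $P$ adds $\omega_PZ_P$ to $Y$, where $\omega_P$ is Gaussian with standard deviation in $[c,\sigma]$.

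The next lemma says that the test neuron counts the real silent neurons correctly, however unstable the network is. Let $n(s,s')$ be the number of neurons that are silent up to $s$ in $A$ and up to $s'$ in $B$. When $n(s,s')\ge1$, let $\Pi(s,s')$ be the probability that the test neuron is silent in the same way.

\stm{Lemma 2} {\it (a) For fixed $s,s'\le t_1$, with high probability $n(s,s')\ge cN$, and $n(s,s')/N-\Pi(s,s')\to0$ in probability.

(b) Let $m$ count the neurons that are silent up to $t_1$ in $A$ and not silent up to $s$ in $B$. For each $s$, with probability at least $1-N^{-2}$,
\[
m\ge\tfrac13\,n(t_1,s)\,[\Pi(t_1,0)-\Pi(t_1,s)]-3\ln N .
\]
The same holds with the runs exchanged.}

\prf Given a set $R$ of neurons, modify the runs by forbidding $R$ to fire up to $s$ in $A$ and up to $s'$ in $B$. Up to these times the modified runs do not depend on the rows $w_i$, $i\in R$. The neurons of $R$ are silent in the true runs exactly when their potentials, computed in the modified runs, stay below $1$. In that case the true and modified runs agree. Given the other rows, these $|R|$ events are independent. Each has probability equal to the $\Pi$ of the modified runs.

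(a) Let ${\cal G}$ be the event that (\ref{count}) holds up to the times $s,s'$. On ${\cal G}$ one has $\Pi\ge c$. Indeed, if $P$ consists of all the other neurons of the pool, then $Z_P\ge1$, and by (\ref{rest}) a sufficiently negative $\omega_P$ keeps $Y<0$ in both runs with probability at least $1/2$. Put $X={\bf 1}_{\cal G}\,n/(N\Pi)$, with $X=0$ if $n=0$. The cases $|R|=1,2$ give $\E X=1-o(1)$ and $\E X^2\le1+C/N$. Thus $X\to1$ in probability.

(b) Put $\theta=\Pi(t_1,s)/\Pi(t_1,0)$, and let $S_A$ be the set of neurons silent up to $t_1$ in $A$. For fixed sets $R\subset S'$, integration over the rows in $R$ gives
\[
\E\big[\theta^{-|R|};\ S_A=S',\ R\text{ silent up to }s\text{ in }B\big]\le\Pp(S_A=S').
\]
Both sides reduce to the mean of $\Pi(t_1,0)^{|R|}$ on the event that the modified run $A$ has silent set $S'$, except that the left side omits the case $\theta=0$. Multiplying by $2^{-|S'|}$ and summing over $R$ and $S'$ yields
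\[
\E\Big[2^{-m}\Big(\frac{1+1/\theta}2\Big)^{n(t_1,s)}\Big]\le1 .
\]
Now use Markov's inequality, together with $\ln\frac{1+1/\theta}2\ge\frac{1-\theta}3$ and $1-\theta\ge\Pi(t_1,0)-\Pi(t_1,s)$.\done

From now on $S$ denotes the set of neurons silent up to $t_1$ in both runs. With high probability $|S|\ge cN$.

\stm{Lemma 3} {\it For $r<s<s'\le t_1$ and either run, with high probability at least $cN$ neurons have $\tau_j\in(s,s']$.}

\prf Taking the coefficient $\omega_P$ of the preceding proof large and positive shows that $\Pp_g(\tau\le s)\ge c$. Since $b\to-\infty$ at $r$, (\ref{rest}) shows that $\Pp_g(\tau\le r+\varepsilon)\le c/2$ for a small constant $\varepsilon$. By Lemma 2(a), the set $P'$ of neurons with $\tau_j\in(r+\varepsilon,s]$ has at least $cN$ elements. The function $Z_{P'}$ is nondecreasing, and $Z_{P'}(s')-Z_{P'}(s)\ge c$, while $Z_S\equiv1$. Let $(\omega_S,\omega_{P'})$ lie within distance $1$ of $L\,(-[Z_{P'}(s)+Z_{P'}(s')]/2,\ 1)$, where $L$ is a large constant. By (\ref{rest}), with probability at least $1/2$ one then has $Y<0$ on $(r,s]$ and $Y(s')>0$. Hence $\Pp_g(s<\tau\le s')\ge c$, and Lemma 2(a) applies again.\done

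Two such groups suffice to give the test neuron a rounded maximum at $t_0$.

\stm{Lemma 4} {\it There is $\delta>0$ such that, with high probability, the following holds. There are disjoint sets $P_1,P_2$, each of at least $cN$ neurons with $\tau_j<t_0$, and $\beta\in[c,C]$, such that $Z_{P_1}'(t_0)\ge c$ and the function $f=Z_{P_1}-\beta Z_{P_2}-{\rm const}$ satisfies, in both runs,
\[
f(t_0)=f'(t_0)=0,\qquad f(t)\le-\tfrac12\min(|t-t_0|,\delta)^2\ \text{ on }(r,t_1],\qquad f''\le-1\ \text{ on }[t_0,t_0+\delta].
\]}

\prf Let $P_1$ consist of the neurons with $\tau_j$ in a fixed compact window inside $(r,t_0-\delta_0)$. Then $Z_{P_1}'(t_0)\ge c_1$ and $\|Z_{P_1}\|\le C_1$, with constants independent of $\delta$. Let $P_2$ consist of those with $\tau_j\in(t_0-2\delta,t_0-\delta]$, where $2\delta\le\min(\delta_0,1)$. The mean spike count $\bar n(t)$ of $P_2$ is nondecreasing, and (\ref{curv}) gives $\kappa_0\bar n\le Z_{P_2}''\le2\kappa_0\bar n$ on $U$. Put $v=Z_{P_2}'(t_0)$, so that $\kappa_0\delta\le v\le2\kappa_0\int_{t_0-2\delta}^{t_0}\bar n$. The monotonicity of $\bar n$ gives
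\[
v-Z_{P_2}'(t)\ge\frac{v\,(t_0-t)}{4\delta}\ \text{ on }[t_0-2\delta,t_0],\qquad Z_{P_2}''\ge\frac v{4\delta}\ \text{ on }[t_0,t_0+\delta_0].
\]
Take $\beta=Z_{P_1}'(t_0)/v$, and choose the constant so that $f(t_0)=0$. These choices are the same in both runs. Then $f'\ge0$ before $t_0-2\delta$, and $f'(t)\ge(c_1/4\delta-C_1)(t_0-t)$ on $[t_0-2\delta,t_0]$. Also $f''\le C_1-c_1/4\delta$ on $[t_0,t_0+\delta_0]$. After $t_0+\delta_0$, the monotonicity of $Z_{P_2}$ gives $f\le2C_1-c_1\delta_0^2/8\delta$. A sufficiently small $\delta$ gives all the claims.\done

Count the neurons that fire during $(t_0,t_0+d]$ in $B$ and are silent up to $t_1$ in $A$, and do the same with the runs exchanged. Let $m(d)$ be the larger count, and put $\bar m(d)=\max(m(d),1)$.

\stm{Lemma 5} {\it There is $\Gamma>1$ such that, with high probability, for all $d\le\delta/\Gamma$,
\[
\Pp_g\big(\text{the test neuron fires in }(t_0,t_0+\Gamma d]\text{ in one run and is silent up to }t_1\text{ in the other}\big)\ge c\,d^3\sqrt{\bar m(d)/N}.
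\]}

\prf Suppose that the neurons counted by $m(d)$ fire in $B$. The other case is symmetric. Choose $\min(m(d),\lfloor|S|/4\rfloor)$ of them, and equally many neurons of $S$. Let $e$ be the unit vector proportional to $+1$ on the first set and $-1$ on the second. If $m(d)=0$, let $e$ be the afferent coordinate instead. The component $\zeta$ of $g$ along $e$ adds nothing to $Y^A$. It adds $\zeta\psi$ to $Y^B$, where $\psi\ge0$ vanishes up to $t_0$ and $\|\psi\|\le C$. By (\ref{curv}) and the monotonicity of $\kappa$,
\be
\psi(t)\ge c\,d^2\sqrt{\bar m(d)/N}\qquad(t\ge t_0+2d).
\label{psi}
\ee
Let $P_0$ be another quarter of $S$, and take the tested neuron from the remainder of $S$. Separating the components along $P_0,P_1,P_2$ and $e$ gives
\[
Y=b+H+\lambda_0+\lambda_1f_1+\lambda_2f+\zeta\psi,\qquad f_1=\frac{Z_{P_1}-Z_{P_1}(t_0)}{Z_{P_1}'(t_0)},
\]
where the term $\zeta\psi$ is absent in run $A$. The coefficients $(\lambda_0,\lambda_1,\lambda_2,\zeta)$ are common to both runs and independent of $H^A,H^B$. The linear map from the $\lambda$'s to $(\omega_{P_0},\omega_{P_1},\omega_{P_2})$ is triangular, with bounded entries and determinant bounded away from zero. The joint density of the coefficients is therefore bounded below on bounded sets.

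Condition on $H^A,H^B$ with norms at most $C$, an event of probability at least $1/2$. The coefficients $\lambda_0$ and $\lambda_1$ differ from $Y(t_0)$ and $Y'(t_0)$ by bounded shifts. Restrict to $Y(t_0)\in(-1,0)$, $Y'(t_0)\in[0,1]$ and $\zeta\in[0,2]$. Then $\|Y-b-\lambda_2f\|\le C$, whatever $\lambda_2$ is. Take $\lambda_2\in[L,L+1]$, with $L$ a large constant. By Lemma 4 and Taylor's formula at $t_0$, in both runs
\[
Y<0\ \text{ outside }(t_0,t_0+\delta),\qquad -L'\le Y''\le-1\ \text{ on }[t_0,t_0+\delta],
\]
for a constant $L'\ge1$. Put $\Gamma=4L'$, and restrict further to $Y'(t_0)\in[2L'd,4L'd]$. In each run the maximum of $Y-Y(t_0)$ over $[t_0,t_0+\delta]$ is then attained in $[t_0+2d,t_0+\Gamma d]$. Its values $M^A$ and $M^B(\zeta)$ lie in $(0,1)$ and do not depend on $\lambda_0$. The event of the lemma thus holds on an interval of $\lambda_0$ of length $|M^A-M^B(\zeta)|$.

For $\zeta\in[0,1]$, the difference $M^B(\zeta+1)-M^B(\zeta)$ is at least the right side of (\ref{psi}), whereas $M^A$ does not depend on $\zeta$. By the triangle inequality, $\int_0^2|M^A-M^B(\zeta)|\,d\zeta$ is at least that large too. Integration over $\lambda_1$ supplies the remaining factor $d$.\done

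\noindent{\it Proof of Theorem 1.} Put $d_l=\Gamma^lN^{-1/6}\ln N$. Apply Lemma 2(b), in both directions, at the $O(\ln N)$ times $t_0+d_l$ with $d_l\le\delta$. Together with Lemma 5 and $|S|\ge cN$, this gives with high probability
\[
m(d_{l+1})\ge cN d_l^3\sqrt{\bar m(d_l)/N}-3\ln N .
\]
The first term is at least $c(\ln N)^3$, so it absorbs the second. The numbers $Q_l=\bar m(d_l)/(Nd_l^6)$ therefore satisfy $Q_{l+1}\ge c\sqrt{Q_l}$, with $c\le1$, and $Q_0\ge(\ln N)^{-6}$. Hence $Q_l\ge c^2Q_0^{2^{-l}}\ge c^2/e$ as soon as $2^l\ge6\ln\ln N$. The first such $l$ has $d_l\le(\ln\ln N)^Cd_0$. Monotonicity of $m(d)$ gives the bound for all $d$ in the stated range, with $d_*=\delta$. Finally, for $t>t_0+d$, each neuron counted by $m(d)$ has $|x_j^A(t)-x_j^B(t)|\ge\min_{0\le v\le d}J(t-t_0-v)>0$.\done

The rest of the analysis proves Theorem 2, so that $r>0$ and $I$ is continuously differentiable. Fix a limit state $\rho$. By Lemmas 2 and 3, $\rho(S)\ge c$, and $\rho(\tau\in[s,s'])\ge c$ for every fixed window in $(r,t_1]$ and either run. All interspike intervals exceed $r$ almost surely under $\rho$. Indeed, an interval shorter than $r+\varepsilon$ forces $\int_0^{t_1}\xi_i^2\ge1/\varepsilon$, which with high probability holds for at most $C\varepsilon N$ neurons.

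Now let $g$ be the standard Gaussian process indexed by $L^2(\rho)$. The inputs
\[
\xi(t)=I(t)+\mu\nu(t)+\sigma g(x(t)),\qquad x=x^A\text{ or }x^B,
\]
define a coupled pair of equivalent neurons, with probability again written $\Pp_g$. Potentials are taken to be left-continuous at spikes.

Fix $t_*\in(r,t_1)$ and two disjoint closed windows inside $(\max(r,t_*-r/2),t_*)$. In the run considered, let $P_1$ and $P_2$ now be the events that $\tau$ lies in the earlier and in the later window. Put $e_l={\bf 1}_{P_l}/\rho(P_l)-{\bf 1}_S/\rho(S)$, and write $g=g^\perp+z_1e_1+z_2e_2$ with $g^\perp$ independent of $z$. The Gram matrix of $e_1,e_2$ has eigenvalues in $[1,C]$, so $z$ has a density at most $Ce^{-c|z|^2}$. By refractoriness, up to time $t_*+r/2$ the variable $z_l$ adds $\sigma z_l\varphi_l(t)$ to the input, where $\varphi_l(t)$ is the average of $J(t-\tau)$ over $P_l$.

Let $\Theta\ge0$ be any function of $g^\perp$ whose moments are bounded by constants. Put
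\[
\Lambda=1+\Theta+\max_{A,B}\big(2\sup|\xi|+\sup|\xi'|\big),
\]
and let $\Lambda_0$ be its value at $z=0$. Between resets, $|V'|$ and $|V''|$ are at most $\Lambda$. Also $\Lambda\le\Lambda_0+C|z|$, and all moments of $\Lambda_0$ are bounded by Lemma 1.

\stm{Lemma 6} {\it For $t\in[t_*,t_*+r/2]$ with $t\le t_1$,
\[
\E_g\big[\Lambda\,;\ V(t)\ge\tfrac12,\ |V(t)-1|\le\Lambda\varepsilon_1,\ |V'(t)|\le\Lambda\varepsilon_2\ \big|\ g^\perp\big]\le C\Lambda_0^C\varepsilon_1\varepsilon_2 .
\]
Almost surely, the equivalent neuron reaches threshold neither with zero slope nor at a prescribed time.}

\prf The spikes up to time $t-r$ are determined by $g^\perp$. Write the last of them as $t-r-\ell$. If $V(t)\ge1/2$, there is no later spike before $t$. Then $V(t)=\int_{t-\ell}^te^{v-t}\xi(v)\,dv$ and $V'(t)=\xi(t)-V(t)$, and $\Lambda\ell\ge1/2$. These expressions are affine in $z$, with Jacobian
\be
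\sigma^2\int_{t-\ell}^te^{v-t}\big[\varphi_1(v)\varphi_2(t)-\varphi_2(v)\varphi_1(t)\big]dv\ \ge\ c\,\ell^2 .
\label{jac}
\ee
To see the inequality, take $\tau<\tau'$ in the two windows. The quantity $J(v-\tau)J(t-\tau')-J(v-\tau')J(t-\tau)$ is nonnegative for $v<\tau'$. For $v\ge\tau'$ it equals $\alpha^4e^{-\alpha(v+t-\tau-\tau')}(\tau'-\tau)(t-v)$.

Insert the factor $(2\Lambda\ell)^2\ge1$ and change variables from $z$ to $(V,V')$. For every rectangle $E$,
\[
\E_g[\Lambda^5;\,V\ge\tfrac12,\,(V,V')\in E\,|\,g^\perp]\le C\Lambda_0^7\,|E|.
\]
Splitting according to the integer part of $\Lambda$ and summing proves the estimate.

A tangency at time $u$ makes the event of the lemma hold throughout $[u-\varepsilon,u]$, with $\varepsilon_1=\varepsilon^2$ and $\varepsilon_2=\varepsilon$, for all small $\varepsilon$. By Fubini's theorem and Fatou's lemma its probability is at most $\liminf C\varepsilon^3/\varepsilon=0$. Countably many choices of $t_*$ cover $(r,t_1]$. A prescribed time is excluded by (\ref{jac}).\done

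Let $u^A,u^B$ be the first spike times after $t_0$, set to infinity when there is no such spike. The next lemma identifies the network with the equivalent neurons. Its proof is a rigorous form of the $\delta$-function integral over spike times in \cite{FM}, with the Jacobian of Rice's formula \cite{AW} included.

\stm{Lemma 7} {\it The train $T^A$, the train $T^B$, and the pair $(u^A,u^B)$ each have the same law under $\rho$ as under $\Pp_g$.}

\prf Fix $s\in[t_0,t_1]$. For a train $T$, let $V_T$ be the potential with input $\xi^B$ when resets are imposed at $T$ and the threshold is ignored. It is linear in $\xi^B$. Let $\chi$ be the indicator of two conditions. The first is that $V_T\le1$ throughout. The second is that the potential with input $\xi^A$ and resets $T\cap[0,t_0]$ stays at most $1$ on $(t_0,s]$. For jointly Gaussian inputs, define
\be
p(T)=\E\Big[\chi\prod_{m\ge1}|V_T'(T^m)|\;\delta\big(V_T(T^m)-1\big)\Big],
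\ee
that is, a Gaussian density times a conditional expectation. Let $O$ be the open set of trains whose intervals exceed $r$ and which, if $s>t_0$, have no spike at $t_0$. Integrals over $T$ use Lebesgue measure on each simplex, with unit mass for the train that has only the volley.

For the inputs defined by $\rho$ and $T\in O$, the Gaussian vector $(V_T(T^m))_m$ is nondegenerate. Otherwise some combination of the functions $\int_{T^{m-1}+r}^{T^m}e^vx^B(v)\,dv$ would vanish in $L^2(\rho)$. Let $m$ be its last index with a nonzero coefficient. The combination takes different values on $S$ and on the neurons with $\tau^B\in(T^{m-1}+r,T^m)$. Both sets have positive mass, a contradiction.

The functions $x_j$ are uniformly Lipschitz. Uniform convergence of means and covariances therefore implies convergence in law of the inputs in the uniform norm. By Gaussian regression this persists under nondegenerate conditioning. Since $\chi$ describes a closed set, $p$ is jointly upper semicontinuous in $T\in O$, the means and the covariances.

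Let $\Phi\ge0$ be continuous with compact support in $O$. On this support, let $p^+$ be a continuous function strictly larger than the $p$ defined by $\rho$. Let ${\cal E}$ be the event that the empirical first and second moments of $(x^A|_{[0,s]},x^B)$ are uniformly within $\varepsilon$ of those of $\rho$. Let $p_i$ be the density $p$ computed from the frozen outputs of all neurons other than $i$. For small $\varepsilon$ and large $N$, on ${\cal E}$ each $p_i$ is well defined and at most $p^+$ on the support of $\Phi$.

Let $\chi_i$ indicate that neuron $i$ does not fire during $(t_0,s]$ in $A$. Take a set $R$ of fixed size and condition on the other rows. Impose trains $T_i$ on the neurons of $R$ in run $B$, and impose $T_i\cap[0,t_0]$ on them in run $A$ up to time $s$. This determines all the other spikes up to these times, and hence ${\cal E}$ and the $p_i$. Then
\be
\E\Big[{\bf 1}_{\cal E}\prod_{i\in R}\Phi(T_i^B)\chi_i\Big]\le\E\int{\bf 1}_{\cal E}\prod_{i\in R}\Phi(T_i)\,p_i(T_i)\,dT_i\le\Big(\int\Phi\,p^+\Big)^{|R|}.
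\label{rice}
\ee
For the first inequality, sum over the chronological orders of the spikes of $R$ and treat the spikes in turn. Once the earlier spikes have been imposed, the next one is a zero of a function $V_i(t)-1$ that is continuously differentiable in $t$, affine in $w_i$, and independent of the later spikes. By nondegeneracy, this equation can be solved locally for a coordinate of $w_i$ left free by the earlier equations. Changing variable from that coordinate to $t$, by the one-dimensional area formula, produces the factor $|V_i'|\,\delta(V_i-1)\,dt$. No regularity in the earlier spike times is used. When all the times are fixed, the integral over the rows factorizes.

By (\ref{rice}) with $|R|$ arbitrarily large and Markov's inequality, for each $\varepsilon'>0$,
\[
\Pp\Big({\cal E},\ \frac1N\sum_i\Phi(T_i^B)\chi_i>\int\Phi p^++\varepsilon'\Big)\to0 .
\]
Along the subsequence defining $\rho$, every neighborhood of $\rho$ contains $\rho_N$ with probability bounded below. Lower semicontinuity, followed by $p^+\downarrow p$, gives
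\be
\int\Phi(T^B)\,{\bf 1}\{T^A\cap[t_0,s]=\emptyset\}\,d\rho\le\int\Phi\,p ,
\label{dom}
\ee
where the indicator is omitted if $s=t_0$.

By the same change of variables, $\int\Phi p$ is the $\Pp_g$-expected sum of $\Phi\chi$ over all solutions $T$ of the equations $V_T(T^m)=1$. By Lemma 6, the only solution with $V_T\le1$ is almost surely the true train. The right side of (\ref{dom}) is thus the left side computed under $\Pp_g$. For $s=t_0$ both measures have mass one, so they are equal. The same argument applies to run $A$. For $s>t_0$ the two total masses now agree, because the law of $T^A$ has been identified, and equality follows again. This determines the joint law of $(u^A,u^B)$.\done

It remains to analyse the pair of equivalent neurons for small $d$. Take $t_*=t_0$. Up to time $t_0+r/2$ the two runs agree on $P_1$, $P_2$ and $S$, so $\xi^B-\xi^A$ is a function of $g^\perp$. Put $u=\min(u^A,u^B)$ and
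\[
{\cal F}(d,h)=\{u\le t_0+d,\ |u^A-u^B|>h\}.
\]

\stm{Lemma 8} {\it If $\int_{t_0}^{t_0+d}|\xi^B-\xi^A|\le a\Theta$ with $0<a\le Cd$, then for $h\le2d$,
\[
\Pp_g\big({\cal F}(d,h)\,\big|\,g^\perp\big)\le C\Lambda_0^C\,d\,(a+a^2/h^2).
\]}

\prf Let $V$ be the potential in the run that fires later, so that $V(u)\ge1-a\Lambda$. Put $h'=\min(h/2,\sqrt a)$. The event $\Lambda>1/(10\sqrt a)$ has conditional probability at most $C\Lambda_0^4a^2$ and may be discarded. On $[u-2h',u+2h']$ the potential then has no reset and lies in $[1/2,1]$. The function $V+\Lambda(t-u)^2/2$ is convex there, which gives
\be
1-V+h'|V'|\le C(a\Lambda+\Lambda h'^2)\le C\Lambda a\qquad\text{on }[u,u+h'].
\label{flat}
\ee
Integrating Lemma 6 over $t\in[t_0,t_0+2d]$ bounds $h'$ times the probability by $C\Lambda_0^C\,d\,a\,(a/h')$.\done

\noindent{\it Proof of Theorem 2.} The first assertion is in Lemma 7. For the upper bounds, put $\Sigma=\sup_{t\le t_0+d}\Delta(t)^{1/2}$, which is positive by Theorem 1. Lemma 8 applies with $a=d\,\Sigma$. Each neuron fires at most once in $(t_0,t_0+d]$, and $J$ is Lipschitz. Thus $|x^A-x^B|\le\alpha^2\min(|u^A-u^B|,d)$ on this interval, and the difference vanishes unless $u\le t_0+d$. By Lemmas 7 and 8,
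\[
\Sigma^2\le C\int_0^dh\,\min\{1,\ da+da^2/h^2\}\,dh\le Cd^4\Sigma+Cd^3\Sigma^2\Big(1+\ln_+\frac1{\Sigma\sqrt d}\Big).
\]
If $\Sigma\ge d^4$ and $d$ is small, the last term is at most $\Sigma^2/2$. Hence in all cases $\Sigma\le Cd^4$, and
\be
\rho({\cal F}(d,h))\le C(d^6+d^{11}/h^2).
\label{upper}
\ee
This proves the uniform bounds on $\Delta$ and ${\cal M}$.

For the constant, consider the difference of the two potentials before either neuron fires,
\[
D(v)=\int_{t_0}^{t_0+v}e^{t-t_0-v}\big(\xi^B(t)-\xi^A(t)\big)\,dt .
\]
Let $K(t)=\int_0^te^{v-t}J(v)\,dv\sim\alpha^2t^2/2$, and put $y_v=K(t_0+v-u^B)-K(t_0+v-u^A)$. Then $D(v)$ is Gaussian, with mean $\mu\int y_v\,d\rho$ and variance $\eta(v)^2=\sigma^2\int y_v^2\,d\rho$. Theorem 1 and the bound on $\Sigma$ give $cv^5\le\eta(v)\le Cv^5$. Since $|y_v|\le Cv\min(|u^A-u^B|,v)$, (\ref{upper}) gives $\int|y_v|\,d\rho=O(v^{13/2})$. The mean of $D(v)$ and its covariance with any $\xi^A(t)$ are therefore $o(v^5)$.

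The main step is to show that, for $l\in\{0,2,4\}$ and $h\in\{d^2,2d\}$,
\be
\E_g\big[(t_0+d-u)^l;\ {\cal F}(d,h)\big]=G\sqrt{2/\pi}\int_0^d(d-v)^l\,\eta(v)\,dv+o(d^{6+l}).
\label{flux}
\ee

Condition on $g^\perp$. Let $V$ now be the potential of run $A$, continued from its last spike before $t_0-r$ with the threshold ignored. By (\ref{jac}) there is a unique $z_*$ for which $V(t_0)=1$ and $V'(t_0)=0$. Call the corresponding path $V_*$. Define $\gamma(g^\perp)$ as the product of $(-V_*''(t_0))_+$, the conditional density of $(V(t_0),V'(t_0))$ at $(1,0)$, and the indicator that $V_*<1$ before $t_0$.

Almost surely $V_*$ does not touch $1$ before $t_0$ without also exceeding it. To see this, fix a small $\varepsilon$ and split off two further groups that fire in $(t_0-\varepsilon,t_0)$, with coefficients $\tilde z$. Given the remaining components of $g$, the two constraints at $t_0$ define a plane in the variables $(z,\tilde z)$. By (\ref{jac}) this plane is a graph over $z$ and also over $\tilde z$. Since $\tilde z$ has a density, so does the constrained $z$. Before $t_0-\varepsilon$ the path does not depend on $\tilde z$, and by Lemma 6 it has no tangential threshold hit for almost every $z$. The indicator in $\gamma$ is therefore stable under small changes of $z$. Dominated convergence, with the bound of Lemma 6, shows that the limit (\ref{G}) exists and equals $\E_g\gamma$, and that $\gamma\le C\Lambda_0^C$.

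Now use Lemma 8 with $a=d^5$ and
\[
\Theta=d^{-5}\Big(4d\int_{t_0}^{t_0+4d}(\xi^B-\xi^A)^2\Big)^{1/2}.
\]
The conditional value of the left side of (\ref{flux}), divided by $d^{6+l}$, is at most $C\Lambda_0^C$ and hence uniformly integrable. It suffices to evaluate it for fixed $g^\perp$ while $\Theta$ stays bounded. By (\ref{flat}), the event ${\cal F}(d,h)$ forces $z=z_*+O(d)$, apart from a negligible Gaussian tail. In both runs $\xi'$ is almost surely continuous at $t_0$. This follows from Lemma 1 on shrinking intervals, because $\rho$ has no spike at $t_0$. Both potentials thus have second derivative $V_*''(t_0)+o(1)$ near $t_0$.

If $V_*''(t_0)\ge0$, both second derivatives eventually exceed $-\varepsilon$. In (\ref{flat}) one can then replace $\Lambda h'^2$ by $\varepsilon h'^2$ and take $h'=\sqrt{a/\varepsilon}$. The conditional probability is $O(\varepsilon d^6)$ for every $\varepsilon>0$, in agreement with $\gamma=0$.

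If $V_*''(t_0)<0$, then $V$ is uniformly concave near $t_0$. Let $t_0+v$ and $M$ be the time and the height of its maximum. The equations $V=M$, $V'=0$ at time $t_0+v$ determine $z$. The Jacobian of $(v,M)\mapsto z$ is $|V''|$ divided by the determinant in (\ref{jac}). If $V_*$ exceeds $1$ before $t_0$, the neuron is refractory and contributes nothing. Otherwise the density of $(v,M)$ near $(0,1)$ is $\gamma+o(1)$.

The function $D$ is $O(d^5)$. By the Cauchy--Schwarz inequality it changes by $o(d^5)$ over times $O(d^{5/2})$. The maximum in run $B$ is therefore $M+D(v)+o(d^5)$. By (\ref{flat}) and concavity, ${\cal F}(d,h)$ forces $u=t_0+v+O(d^{5/2})$. If both maxima reach $1$, the two spikes are $O(d^{5/2})$ apart and ${\cal F}(d,h)$ fails. If only one does, the other run does not fire before $t_0+4d$. This last case occupies an interval of $M$ of length $|D(v)|+o(d^5)$.

In all cases, then, the conditional value of the left side of (\ref{flux}) is
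\[
\gamma\int_0^d(d-v)^l\,|D(v)|\,dv+o(d^{6+l}).
\]
The variable $\gamma$ is a square-integrable function of the input of run $A$ at $z=0$. The Gaussian variable $D(v)/\eta(v)$ is independent of $z$, and its mean and its covariances with that input tend to zero. Approximating $\gamma$ by functions of finitely many values of the input gives $\E_g[\gamma|D(v)|]=G\sqrt{2/\pi}\,\eta(v)+o(v^5)$. This proves (\ref{flux}). By Lemma 7 it also holds under $\rho$.

By (\ref{upper}), the neurons with $|u^A-u^B|\le d^2$ contribute $O(d^{10})$ to $\Delta(t_0+d)$ and $O(d^{12})$ to $\eta(d)^2$. By (\ref{flux}), the set ${\cal F}(d,d^2)\setminus{\cal F}(d,2d)$ has mass $o(d^6)$. The case $l=4$ of (\ref{flux}) therefore gives a closed equation,
\be
\eta(d)^2=\frac{\sigma^2\alpha^4G}4\sqrt{\frac2\pi}\int_0^d(d-v)^4\eta(v)\,dv+o(d^{10}).
\ee
Here $\int_0^1(1-v)^4v^5dv=1/1260$. The upper and lower limits of $\eta(d)/d^5$ are finite and positive. The equation bounds the first from above, and the second from below, by the same number. Thus $G>0$ and
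\[
\eta(d)\sim\frac{\sigma^2\alpha^4G}{5040}\sqrt{\frac2\pi}\;d^5 .
\]
The event defining ${\cal M}(d)$ lies between ${\cal F}(d,2d)$ and ${\cal F}(d,d^2)$. The cases $l=0$ and $l=2$ of (\ref{flux}), with $J(t)\sim\alpha^2t$ and $6\int_0^1(1-v)^2v^5dv=1/28$, now give (\ref{law}).\done

At zero delay the network therefore has no range of positive synaptic variance in which its spike pattern is stable against one afferent spike in the thermodynamic limit. This includes the decaying transient that follows removal of the stimulus. The two two-time order parameters of \cite{FM} coincide for strictly identical replicas, but one spike is enough to separate them. In (\ref{law}) the mean weight, the stimulus and the earlier activity enter only through $G$. This rate can be estimated from the subthreshold maxima of an unperturbed voltage recording, so the law can be tested in simulations without fitting. It may be extremely small when the weights are nearly uniform, and no quantitative claim is made here for a tadpole pool of a few hundred neurons.

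Three questions remain open. Uniqueness of the solution of the equivalent-neuron equations has not been proved, so $G$ could in principle depend on the limit state. Without a refractory period only the lower bound has been established. Finally, a fixed positive delay $\tau_a$, as used in the simulations of \cite{FM}, is not covered. Heuristically each square root then costs one delay, which suggests a separation time $\tau_a\log_2\ln N$ in a persistently active network.

\end{document}
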